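# Fine-Tuning on Three Quotes and Beyond: Global Convergence and Density Recovery for Deep Log-Sum-Exp Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conti and Morelli report that a Deep Log-Sum-Exp network, pre-trained on a liquid market, recovers the risk-neutral density (RND) of an illiquid market from three option quotes. We prove a form of this claim and find its limits. On three strictly convex quotes, gradient flow on all layers converges exponentially fast to an exact fit from almost every pre-trained network, at every depth. There are no spurious local minima up to four quotes, or five if temperatures are trained. With one more quote they occur in deep networks of any width. Fine-tuning a single low-temperature layer instead fits any number $m$ of strictly convex quotes with $\lceil m/2\rceil$ neurons. We also show that a convex smile is free of arbitrage exactly when two endpoint inequalities hold. For convex targets with a small butterfly, that observable butterfly bounds the $L^1$ error of the three-quote RND, and no finite set of quotes improves the order of this bound.

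## 1 Introduction

The risk-neutral density is the second strike derivative of the call price (Breeden and Litzenberger 1978). It is used to price and hedge contracts that do not trade, so it is most needed where quotes are scarce. A common estimator fits the implied volatility smile, converts it to prices and differentiates twice. The result need not be positive, and an accurate fit of prices need not give an accurate density (Aït-Sahalia and Duarte 2003; Shikhman, Galarnyk, Dash and Welsh 2026).

Conti and Morelli (2025) model the smile by the Deep Log-Sum-Exp network (Deep-LSE), which combines the input convex networks of Amos, Xu and Kolter (2017) with the log-sum-exp models of Calafiore, Gaubert and Possieri (2020). They pre-train it on a liquid proxy, fine-tune it on three illiquid quotes, and obtain good densities in their experiments. Their consistency theorem concerns a global minimizer of the loss as the number of quotes grows. It does not say whether fine-tuning finds that minimizer, whether the output is a density, or how far the output is from the true RND.

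Existing convergence results do not answer the first question. They fall into three groups.

1. For max-affine models, alternating minimization and gradient descent converge from a good initialization under random designs (Ghosh, Pananjady, Guntuboyina and Ramchandran 2022; Kim and Lee 2023).
2. General global results require very large or infinite width (Chizat and Bach 2018; Du, Lee, Li, Wang and Zhai 2019; Petit, Poon and Peyré 2026).
3. For univariate Gaussian mixtures, the preprint arXiv:2612.34252 proves global convergence of EM using Descartes' rule of signs. This concerns a single layer of components.

None of these covers a deep network with three neurons per layer and an arbitrary starting point.

Our contribution has two parts. First, we analyze fine-tuning itself. On three quotes it reaches the optimal fit from almost every start, at every depth (Theorem 3.1). The proof uses a symmetry: the network can dilate its input, and convexity turns this into a gradient inequality valid on the whole parameter space. We then find the exact number of quotes at which spurious local minima first appear (Theorem 3.3). Beyond that number, global convergence is restored by training one layer only (Theorem 3.4).

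Second, we pass from the fit to the density. We characterize absence of arbitrage for convex smiles (Theorem 3.5) and find the order of the minimax $L^1$ error of the RND (Theorem 3.6). The three-quote estimator attains this order (Corollary 3.7). Further quotes cannot improve the order, whereas a good proxy can.

Section 2 sets out the model and the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Transfer Learning for the RND of an Illiquid Market

Fix a maturity, normalize the forward to one, and let $x$ be log-moneyness. A *smile* is a positive $C^2$ function $f$ giving total implied volatility. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and set $d_{1,2}=-x/f\pm f/2$. The undiscounted call and put prices are
$$V=\Phi(d_1)-e^x\Phi(d_2),\qquad \Pi=V-1+e^x .$$
The Breeden–Litzenberger density of the log-price is (Gatheral and Jacquier 2014)
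$$q_f=\varphi(d_2)\Big[f''+\frac{(1+d_1f')(1+d_2f')}{f}\Big].\tag{2.1}$$

Let $\operatorname{LSE}_T(u)=T\log\sum_k e^{u_k/T}$. The Deep-LSE of depth $L$, with widths $K_\ell$ and temperatures $T_\ell$, is defined by $z_0=0$ and
$$S^{(\ell)}_k=\alpha^{(\ell)}_kz_{\ell-1}+a^{(\ell)}_kx+b^{(\ell)}_k,\qquad z_\ell=\operatorname{LSE}_{T_\ell}(S^{(\ell)}),\qquad f_\theta=z_L+c_{\rm out}.$$
The recursion weights are $\alpha^{(\ell)}_k=\operatorname{softplus}(\eta^{(\ell)}_k)>0$. The vector $\theta$ collects all $a,b,\eta$ and $c_{\rm out}$. If temperatures are trained, it also contains the $\log T_\ell$.

Put $p^{(\ell)}_k=e^{(S^{(\ell)}_k-z_\ell)/T_\ell}$ and $\bar\alpha_\ell=\sum_kp^{(\ell)}_k\alpha^{(\ell)}_k$. Differentiating in $x$ gives
$$z_\ell''=\bar\alpha_\ell\,z_{\ell-1}''+T_\ell^{-1}\operatorname{Var}_{p^{(\ell)}}\big(\partial_xS^{(\ell)}\big),\tag{2.2}$$
so $f_\theta$ is convex.

The illiquid market quotes volatilities $y_1,\dots,y_m$ at arbitrary points $x_1<\dots<x_m$, with $m\ge3$. The quotes are *strictly convex* if the slopes of successive chords strictly increase. The loss is
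$$Q(\theta)=\tfrac12\sum_{i=1}^m\big(f_\theta(x_i)-y_i\big)^2 .$$

> **Algorithm 1.**
>
> 1. *Pre-training.* Fit a Deep-LSE $f_0$ to the liquid proxy.
> 2. *Fine-tuning.* Use one of two variants.
>    - **Full.** Run $\dot\theta=-\nabla Q(\theta)$ from the pre-trained parameters.
>    - **One layer.** Freeze $f_0$ and add a layer whose recursion weights are all fixed at $\alpha$. The network becomes
>    $$f_\theta=g+h_\theta,\qquad g=\alpha f_0,\qquad h_\theta(x)=\operatorname{LSE}_T\big((a_kx+b_k)_{k\le K}\big).\tag{2.3}$$
>    Train $\theta=(a,b)$.
> 3. *Recovery.* Return $q_{f_\theta}$.

The full variant is the procedure of Conti and Morelli, in continuous time and without early stopping.

Below, "almost every" refers to Lebesgue measure. If pre-training is a gradient flow run for a fixed time from a random start with a density, its output also has a density. It then avoids any given null set with probability one.

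## 3 Convergence and Recovery

### 3.1 Three Quotes

The loss is not convex and its sublevel sets are unbounded. A trajectory could therefore stall at a local minimum or escape to infinity. On three strictly convex quotes, neither happens. The proof is in Appendix A.2.

**Theorem 3.1 (Global convergence at every depth).** *Let $m=3$. Consider full fine-tuning at any depth and any widths with $K_L\ge2$, with fixed or trained temperatures.*

*(i) If the quotes are strictly convex, every trajectory converges exponentially fast to a finite limit $\theta_\infty$. For almost every starting point, $f_{\theta_\infty}$ matches the quotes exactly. For the remaining starting points, it is the least-squares line.*

*(ii) Otherwise, the fitted values converge along every trajectory to those of the least-squares line, which is then the best convex fit.*

The exponential rate may depend on the starting point.

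**Example 3.2 (The SPX quotes of Conti and Morelli).** In their first scenario, the chord slopes of implied volatility against log-strike are about $-0.79$ and $-0.64$, so part (i) applies. In their second, the slopes are about $0.24$ and $0.22$ at the printed precision, so part (ii) applies. In that case prolonged fine-tuning flattens the fit between the quotes, and only early stopping preserves the proxy's curvature there.

### 3.2 Spurious Minima

A critical point is a *strict saddle* if the Hessian there has a negative eigenvalue. The number of quotes that full fine-tuning can absorb without spurious minima does not grow with the network.

**Theorem 3.3 (Exact threshold).** *Let $L\ge2$ and $K_\ell\ge3$ for all $\ell$. Put $m_*=4$ if the temperatures are fixed and $m_*=5$ if they are trained.*

*(i) For any $m\le m_*$ strictly convex quotes, every critical point of $Q$ is an exact fit or a strict saddle. From almost every start, the trajectory either converges to an exact fit or is unbounded.*

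*(ii) There are $m_*+1$ strictly convex, arbitrage-free quotes that the network can fit exactly, but for which $Q$ has a local minimum of positive value. From a nonempty open set of starts, the loss stays bounded away from zero. With fixed temperatures, the five strikes can be prescribed arbitrarily.*

The proof is in Appendix A.3. The trap in (ii) is a network whose lower layers have collapsed to constants. It is built by embedding a smaller network in a larger one, an idea due to Fukumizu and Amari (2000).

### 3.3 Any Number of Quotes

Freezing the pre-trained network removes the threshold, provided that the new layer has a low enough temperature.

**Theorem 3.4 (Global convergence without overparametrization).** *Consider (2.3) with any frozen function $g$. Suppose that the values $y_i-g(x_i)$ are attained by some log-sum-exp layer with temperature $T$ and $r$ neurons, and that $K\ge\min(r,m/2)$.*

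*For every $B>0$ there is $\delta_0>0$ such that, for each step size $0<\delta<\delta_0$ and almost every $\theta_0$ with $Q(\theta_0)<B$, the iterates $\theta_{n+1}=\theta_n-\delta\nabla Q(\theta_n)$ satisfy $Q(\theta_n)\to0$.*

*The hypotheses hold whenever the values $y_i-g(x_i)$ are strictly convex, $K\ge m/2$, and $T$ is below a positive threshold depending only on these data.*

When $K=m/2$, there are exactly as many parameters as quotes. The proof is in Appendix A.4. At finite critical points it uses the same kind of zero count as arXiv:2612.34252. The additional difficulty is that a neuron may die, or may become infinitely steep while still fitting an extreme quote. We exclude these outcomes by a one-sided Łojasiewicz inequality at infinity.

### 3.4 No Arbitrage

Call a smile on $[x_1,x_m]$ *arbitrage-free* if its prices are the call prices of a positive random variable with mean one. Fukasawa (2012) showed that the factors $1+d_1f'$ and $1+d_2f'$ are then positive. In general this is not sufficient, and the exact conditions are intricate even for the five-parameter SVI family (Martini and Mingone 2022). For smiles that are convex in log-moneyness, only the endpoints need to be checked.

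**Theorem 3.5 (Convex smiles).** *A convex smile $f$ on $[x_1,x_m]$ is arbitrage-free if and only if*
$$-f'<\frac{\Phi(-d_1)}{\varphi(d_1)}\ \text{ at }x_1,\qquad f'<\frac{\Phi(d_2)}{\varphi(d_2)}\ \text{ at }x_m.\tag{3.1}$$
*In that case $q_f>0$ on $[x_1,x_m]$. Moreover, every convex smile that interpolates arbitrage-free quotes has $q_f>0$ on $[x_2,x_{m-1}]$.*

The proof is in Appendix A.5.

### 3.5 Density Recovery

Take three quotes and a convex $C^2$ function $g$. We use $g=0$ for full fine-tuning and $g=\alpha f_0$ for one-layer fine-tuning. Let $\sigma^0$ be $g$ plus the affine function for which $\sigma^0(x_1)=y_1$ and $\sigma^0(x_3)=y_3$. The *residual butterfly*
$$\Delta=\sigma^0(x_2)-y_2$$
is observable. Let $\mathcal S$ be the set of arbitrage-free smiles $\sigma$ that match the three quotes and have $\sigma-g$ convex. No bound on $\sigma''$ is imposed.

**Theorem 3.6 (Minimax error of the RND).** *Suppose that $\sigma^0$ is positive and satisfies (3.1). Let $J\subset(x_1,x_3)$ be a compact interval of positive length. There are constants $c,C,\Delta_0>0$, depending only on $\sigma^0$, $J$ and the three strikes, such that the following hold when $0<\Delta\le\Delta_0$.*

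*(i) Let $f$ be $C^2$, with $f-g$ convex and $\varepsilon=\max_i|f(x_i)-y_i|\le\Delta_0$. Then $q_f>0$ on $J$ and*
$$\sup_{\sigma\in\mathcal S}\int_J|q_f-q_\sigma|\le C(\Delta+\varepsilon).$$

*(ii) Every estimator $\hat q$ based on exact quotes of $\sigma$ at a finite set of strikes, however large, satisfies*
$$\sup_{\sigma\in\mathcal S}\int_J|\hat q-q_\sigma|\ge c\,\Delta .$$

The proof is in Appendix A.6. The term $\varepsilon$ covers quoting errors and early stopping. When $g=0$, the condition $\Delta>0$ says that the quotes are strictly convex. Theorems 3.1 and 3.6 therefore give the guarantee for the whole procedure.

**Corollary 3.7 (Three-quote recovery).** *Under the assumptions of Theorem 3.6 with $g=0$, run full fine-tuning at any depth with $K_L\ge2$. For almost every pre-trained network there is $\lambda>0$ such that, for large $t$, the estimated density is positive on $J$ and*
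$$\sup_{\sigma\in\mathcal S}\int_J|q_{f_{\theta(t)}}-q_\sigma|\le C\Delta+O(e^{-\lambda t}).$$
*The limiting error is within a constant factor of the best achievable from any finite set of quotes.*

The same conclusion holds for gradient flow on (2.3) with $g=\alpha f_0$, $K\ge2$ and any temperature. To see this, apply Theorem 3.1 with $L=1$ to the values $y_i-g(x_i)$. Its proof does not use $c_{\rm out}$.

**Example 3.8 (The value of a proxy).** When $g=0$, every smooth convex interpolant attains the order $\Delta$. Transfer helps by reducing $\Delta$. Suppose that $\alpha f_0''\le\sigma''\le(1+\beta)\alpha f_0''$. A butterfly is the integral of the second derivative against a nonnegative kernel. Hence the residual butterfly for $g=\alpha f_0$ is at most $\beta/(1+\beta)$ times the one for $g=0$.

If the target differs from $g$ by finitely many neurons, recovery is exact. The uniqueness behind this is classical moment theory (Karlin and Studden 1966), and Theorem 3.4 shows that gradient descent finds the solution.

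**Theorem 3.9 (Exact recovery).** *Let the quotes come from a smile $\sigma=g+h^*$, where $h^*$ is a log-sum-exp layer with temperature $T$ and $r$ distinct slopes. Let $m\ge2r+1$ and $K\ge r$. For the step sizes and almost all the starts in Theorem 3.4, $q_{f_{\theta_n}}\to q_\sigma$ uniformly on compact subsets of $(x_1,x_m)$. If $K=r$, this holds on every compact interval where $\sigma>0$, including intervals outside the quoted range.*

## 4 Concluding Remarks

Fine-tuning a Deep-LSE on three quotes reaches the optimal fit from almost every pre-trained network. When the target smile is convex and the butterfly is small, the resulting density is positive on compact intervals inside the quoted range, and its error there has the optimal order. With more than four or five quotes, full fine-tuning can fail at any network size, while one low-temperature layer still succeeds.

Three limitations remain. For $3<m\le m_*$ we have not excluded unbounded trajectories. Theorem 3.4 gives no rate of convergence. Finally, convexity of the target smile is an assumption, which finitely many quotes can refute but cannot confirm.

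---

# Appendix

Appendix A.1 lists the standard results we use. Appendices A.2–A.4 treat fine-tuning, and Appendices A.5–A.6 treat the density. In inner products and norms, a function is identified with its vector of values at the strikes. The positive constants $c,C$ may change from line to line.

## A Proofs

### A.1 Preliminaries

**(F1) Zeros of exponential sums** (Pólya and Szegő 1976, Part V). A nonzero sum $\sum_jP_j(t)e^{\lambda_jt}$, with increasing real $\lambda_j$ and real polynomials $P_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros. If the $P_j$ are constants, the number of real zeros, counted with multiplicity, is at most the number of sign changes of the coefficients.

We also use that an $n$-dimensional function space whose nonzero elements have fewer than $n$ zeros interpolates arbitrary values at any $n$ or fewer points.

**(F2) Łojasiewicz inequality.** If $P$ is real analytic near $\bar\xi$, there are $C$ and $\vartheta\in(0,1)$ such that $|P-P(\bar\xi)|^\vartheta\le C|\nabla P|$ near $\bar\xi$. For an analytic gradient flow, bounded trajectories converge (Absil, Mahony and Andrews 2005), and local minima are Lyapunov stable (Absil and Kurdyka 2006).

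**(F3) Avoidance of saddles** (Lee et al. 2019). Let $G$ be a $C^1$ map of an open set into itself, with $DG$ invertible everywhere. The points whose orbits converge to a fixed point where $DG$ has an eigenvalue of modulus greater than one form a null set. Applied to the time-one map of a gradient flow, this shows that almost no trajectory converges to a strict saddle.

**Lemma A.1.** *Let the quotes be strictly convex and $K_L\ge2$. A critical point at which $f_\theta$ is affine is a strict saddle.*

*Proof.* Let $\rho=y-f_\theta$. Shifting all top-layer biases, or all top-layer slopes, shows that $\langle\rho,1\rangle=\langle\rho,x\rangle=0$. The vector $\rho$ is strictly convex, hence nonzero, so it changes sign at least twice. By convexity its sign pattern is $+,-,+$. Thus there are $s<s'$ with $\rho_i(x_i-s)(x_i-s')\ge0$ for all $i$, strictly for some $i$. Summing gives $\langle\rho,x^2\rangle>0$.

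By (2.2), all $S^{(L)}_k$ have the same derivative, so the weights $p_k=p^{(L)}_k$ do not depend on $x$. Add $t/p_1$ and $-t/p_2$ to the first two top-layer slopes. With $T=T_L$, this changes $f_\theta$ by
$$T\log\Big(1+p_1\big(e^{tx/(p_1T)}-1\big)+p_2\big(e^{-tx/(p_2T)}-1\big)\Big)=\frac{t^2x^2}{2T}\Big(\frac1{p_1}+\frac1{p_2}\Big)+O(t^3).$$
Hence $Q$ has a negative second derivative along this line. ∎

### A.2 Three Quotes

*Proof of Theorem 3.1.* Since $\int_0^t|\dot\theta|^2\le Q(\theta(0))$, the flow exists for all $t\ge0$ and
$$|\theta(t)|\le|\theta(0)|+\sqrt{t\,Q(\theta(0))}.\tag{A.1}$$
Write $f=f_\theta$. The values $f(x_i)$ are bounded along the trajectory.

Let $n\in\mathbb R^3$ be the unit vector orthogonal to $1$ and $x$ with signs $+,-,+$. Put $D=\langle n,f\rangle\ge0$ and $D^*=\langle n,y\rangle$. Then
$$f-y=(D-D^*)n+e,\qquad 2Q=(D-D^*)^2+|e|^2,$$
where $e\in\operatorname{span}\{1,x\}$. The quotes are strictly convex exactly when $D^*>0$.

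*Step 1: a global gradient inequality.* Shifting all top-layer biases or slopes gives $|e|\le C|\nabla Q|$.

Next replace every affine term $ax+b$ in the network by $a(x_2+\lambda(x-x_2))+b$. The output becomes $f(x_2+\lambda(x-x_2))$. At $\lambda=1$, the parameters move with speed at most $C|\theta|$, and the fitted values move with velocity $u_i=(x_i-x_2)f'(x_i)$. Therefore
$$|\langle f-y,u\rangle|\le C|\theta|\,|\nabla Q|.$$
By convexity, $u_i=f(x_i)-f(x_2)+B_i$ with $B_1,B_3\ge0$ and $B_2=0$. Hence $\langle n,u\rangle\ge D+c|B|$ and $|u|\le C+|B|$. It follows that
$$|D-D^*|\,(D+c|B|)\le|\langle f-y,u\rangle|+|e|\,|u|\le C(1+|\theta|)(1+|B|)\,|\nabla Q|.$$
Since $D$ is bounded, $D+c|B|\ge c'D(1+|B|)$ for some $c'>0$. We obtain
$$|e|+D\,|D-D^*|\le C(1+|\theta|)\,|\nabla Q|.\tag{A.2}$$

*Step 2: the limiting loss.* By (A.1), $(1+|\theta|)^{-2}$ is not integrable in time, whereas $|\nabla Q|^2$ is. So the right side of (A.2) tends to zero along a sequence of times tending to infinity. Along a subsequence, $e\to0$ and $D$ tends to $0$ or to $D^*$. Let $\bar Q=\lim Q(\theta(t))$.

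If $D^*\le0$, this limit of $D$ is $0$, so $2\bar Q=D^{*2}$. In this case $2Q\ge D^{*2}+D^2+|e|^2$ for every convex fit. Hence $D\to0$ and $e\to0$ along the whole trajectory, which proves (ii).

From now on let $D^*>0$. Then $\bar Q\in\{0,D^{*2}/2\}$.

*Step 3: convergence of the parameters.* We claim that, for large $t$,
$$\sqrt{Q-\bar Q}\le C(1+|\theta|)\,|\nabla Q|.\tag{A.3}$$
Whenever $D\ge D^*/2$, this follows from (A.2). If $\bar Q=0$, that case covers all large $t$. If $\bar Q=D^{*2}/2$ and $D<D^*/2$, then
$$2(Q-\bar Q)=|e|^2-D(2D^*-D)\le|e|^2,$$
and (A.2) applies again.

If $Q=\bar Q$ at a finite time, the trajectory is stationary. Otherwise (A.3) gives
$$\frac{|\dot\theta|}{1+|\theta|}\le C\,\frac{|\nabla Q|^2}{\sqrt{Q-\bar Q}}=-2C\,\frac{d}{dt}\sqrt{Q-\bar Q}.$$
Integrating shows that $\log(1+|\theta|)$ is bounded. Then (A.3) yields $\frac{d}{dt}(Q-\bar Q)\le-c(Q-\bar Q)$, and the last display yields $\int_t^\infty|\dot\theta|\le C\sqrt{Q(\theta(t))-\bar Q}$. So $\theta(t)$ converges exponentially fast to a critical point $\theta_\infty$.

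*Step 4: the exceptional set.* If $\bar Q>0$, then $D=0$ and $e=0$ at $\theta_\infty$. An analytic convex function with three collinear values is affine. Thus $f_{\theta_\infty}$ is the least-squares line, and $\theta_\infty$ is a strict saddle by Lemma A.1. By (F3), this happens only for a null set of starts. ∎

### A.3 Spurious Minima

**Lemma A.2.** *Strictly convex values $u_1,\dots,u_m$ are attained by a log-sum-exp layer with any number $K\ge m/2$ of neurons, at every sufficiently small temperature.*

*Proof.* Adding one point if necessary, assume $m=2K_0$. For $t\in[0,T\log K_0]^m$, let $\Lambda_k^t$ be the line through the points $(x_i,u_i-t_i)$ with $i=2k-1,2k$. By strict convexity, for small $T$ the line $\Lambda^t_k$ is the highest of the $K_0$ lines at its own two points. Hence the continuous map
$$t\mapsto\Big(\operatorname{LSE}_T\big(\Lambda^t(x_i)\big)-(u_i-t_i)\Big)_{i\le m}$$
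sends the cube into itself. A Brouwer fixed point gives an interpolant. To reach a larger $K$, split a neuron into copies with lower biases. ∎

*Proof of Theorem 3.3(i).* By Lemma A.1, it suffices to show that a critical point with $f_\theta$ not affine is an exact fit. Let $z_\ell$ be the first layer that is not affine. Its inputs $S_k$ are affine, with $j\ge2$ distinct slopes $A_1,\dots,A_j$. With $w=\prod_{\ell'>\ell}\bar\alpha_{\ell'}>0$, we have
$$\partial f_\theta/\partial b^{(\ell)}_k=w\,p^{(\ell)}_k,\qquad\partial f_\theta/\partial a^{(\ell)}_k=w\,x\,p^{(\ell)}_k.$$
Up to a common positive factor, these functions span the space generated by $e^{A_lx/T_\ell}$ and $xe^{A_lx/T_\ell}$, $l\le j$. By (F1), their values span $\mathbb R^m$ when $m\le2j$. The residual is orthogonal to all of them, so it vanishes.

The only remaining case is $m=5$ and $j=2$, with trained temperatures. After an affine change of variable $x\mapsto t$, the layer $z_\ell$ equals $T_\ell\log\cosh t$ plus an affine function. Also $\partial z_\ell/\partial\log T_\ell=z_\ell-\sum_kp_k^{(\ell)}S_k$. So the residual is orthogonal to $wU$ for every
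$$U=\beta_1+\beta_2t+(\beta_3+\beta_4t)\tanh t+\beta_5\log\cosh t .$$
It suffices to show that $U$ has at most four zeros when $(\beta_1,\dots,\beta_5)\ne0$. This is clear if $\beta_3=\beta_4=\beta_5=0$. Otherwise, by Rolle's theorem, it suffices that
$$U''\cosh^2t=2\beta_4+\beta_5-2(\beta_3+\beta_4t)\tanh t$$
has at most two zeros.

This is immediate for $\beta_4=0$. For $\beta_4\ne0$, the equation has the form $(t-t_0)\tanh t=\kappa$, which has at most two roots if $\kappa=0$. If $\kappa\neq0$, it becomes $t-\kappa\coth t=t_0$. For $\kappa>0$, the left side is increasing on each half-line. For $\kappa<0$, it has the sign of $t$ and is strictly convex or strictly concave on each half-line. Either way there are at most two roots.

The statement about trajectories follows from (F2) and (F3). ∎

*Proof of Theorem 3.3(ii).* Write $T=T_L$ and fix a compact interval in which the strikes will lie. Put
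$$F(x)=1+T\log\cosh\omega x,\qquad p_\pm(x)=\tfrac12(1\pm\tanh\omega x).$$
Choose $\omega>0$ so small that $F$ satisfies both inequalities in (3.1) at every point of the interval.

Let $F_\xi$ be the family of two-neuron layers, with $F_{\xi_0}=F$. It has $m_*$ parameters. Its tangent space at $\xi_0$ is spanned by $p_\pm$ and $xp_\pm$, together with $\log\cosh\omega x$ if the temperature is trained.

*The quotes.* By (F1), the five functions $p_\pm$, $xp_\pm$ and $x^2p_+$ are independent on any five strikes. They extend meromorphically to $\mathbb C$, whereas $\log\cosh\omega x$ does not. So all six functions are independent on some six strikes. In both cases there is $\rho\in\mathbb R^{m_*+1}$ orthogonal to the tangent space with $\langle\rho,x^2p_+\rangle=-1$. Choose $\beta>0$ so small that
$$\langle\rho,x^2(p_++\beta p_-)\rangle\le-\tfrac12 .$$

Set $y=F+\lambda\rho$ with $\lambda>0$ small. Interpolating $\rho$ by a polynomial shows that $y$ lies on a strictly convex smile satisfying (3.1). The quotes are therefore arbitrage-free by Theorem 3.5.

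The network can fit them exactly. Indeed, an upper layer made of identical neurons with zero slopes acts as $z\mapsto\alpha z+\text{const}$. The network thus represents every three-neuron layer at every temperature, and Lemma A.2 applies.

The function $P(\xi)=\frac12|F_\xi-y|^2$ is critical at $\xi_0$. Its Hessian there is a positive definite Gram matrix plus $O(\lambda)$. So $\xi_0$ is a local minimum of $P$, with $P(\xi_0)>0$.

*The trap.* Define $\theta^\circ$ as follows. Below the top layer, all slopes are zero and all recursion weights are one. The first top neuron has slope $-\omega T$ and recursion weight $\beta$. The other top neurons have slope $\omega T$ and recursion weight one. Choose the biases so that $f_{\theta^\circ}=F$.

We claim that, as $\theta\to\theta^\circ$, for each $\ell<L$,
$$z_\ell''(x)=(1+o(1))\,z_\ell''(0)\quad\text{uniformly on compact sets.}$$
This follows by induction from (2.2). First, $p^{(\ell)}_k(x)=(1+o(1))p^{(\ell)}_k(0)$. So replacing $p^{(\ell)}(x)$ by $p^{(\ell)}(0)$ changes both terms of (2.2) by factors $1+o(1)$. Second, the vectors $\partial_xS^{(\ell)}(x)$ and $\partial_xS^{(\ell)}(0)$ are $o(1)$ and differ by $O(z''_{\ell-1}(0))$. Their variances therefore differ by $o(z''_{\ell-1}(0))$, which is $o(z''_\ell(0))$. This proves the claim.

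Consequently, $z_{L-1}$ is an affine function plus $\epsilon_0(x^2+o(1))$, where $\epsilon_0=z_{L-1}''(0)/2\ge0$. Substituting the affine part into the top layer gives neurons $A_kx+B_k$. Merge those with $k\ge2$ into one, keeping their total weight and their mean slope under the weights $e^{B_k/T}$. Let $2T\epsilon_1\ge0$ be the variance of their slopes. Taylor expansion gives
$$f_\theta=F_\xi+\epsilon_0\,x^2(p_++\beta p_-)+\epsilon_1\,x^2p_++o(\epsilon_0+\epsilon_1),\qquad \xi\to\xi_0 .$$
Since $F_\xi-y\to-\lambda\rho$, for $\theta$ near $\theta^\circ$ we get
$$Q(\theta)\ge P(\xi)+\lambda\big(\tfrac12\epsilon_0+\epsilon_1\big)-o(\epsilon_0+\epsilon_1)\ge P(\xi_0)=Q(\theta^\circ).$$
So $\theta^\circ$ is a local minimum of positive value. By (F2), trajectories starting close enough to it remain in a neighbourhood where $Q\ge Q(\theta^\circ)$. ∎

### A.4 Any Number of Quotes

Rescaling the parameters and the data, assume $T=1$. Let $M^*(x)=\sum_{l\le r}w_l^*e^{a_l^*x}$, with $w_l^*>0$, satisfy $\log M^*(x_i)=y_i-g(x_i)$. Put
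$$\gamma(a)=(e^{ax_i})_{i\le m},\qquad w_k=e^{b_k},\qquad v_k=w_k\gamma(a_k),\qquad M=\sum_kv_k .$$
Then $Q=\Psi(M)$, where $\Psi(M)=\frac12\sum_i(\log M_i-\log M^*(x_i))^2$. Let $\rho=-\nabla\Psi(M)$, so that $\rho_i$ has the sign of $M^*(x_i)-M_i$. With $X=\operatorname{diag}(x_i)$,
$$\partial_{b_k}Q=-\langle\rho,v_k\rangle,\qquad\partial_{a_k}Q=-\langle\rho,Xv_k\rangle.\tag{A.4}$$

A *state* is a limit of tuples $(v_1,\dots,v_K)$ whose sum $M$ lies in $(0,\infty)^m$. In a state, each $v_k$ is zero, a positive multiple of some $\gamma(a)$, or a positive multiple of the coordinate vector $\mathbf e_1$ or $\mathbf e_m$. The last case corresponds to an infinite slope. An *equilibrium* is a state at which all the expressions in (A.4) vanish.

For a given state, let $s_1,\dots,s_j$ be the distinct finite slopes of its nonzero neurons. Let $E\subset\{1,m\}$ index the coordinate vectors that occur. Set $I=\{1,\dots,m\}\setminus E$ and $\psi(a)=\langle\rho,\gamma(a)\rangle$.

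**Lemma A.3.** *At an equilibrium with positive loss:*

- *$j<K$;*
- *$\rho_i=0$ for $i\in E$, while $\rho_{\min I}>0$ and $\rho_{\max I}>0$;*
- *$\psi''(s_l)>0$ for every $l$, and $\psi>0$ outside $\{s_1,\dots,s_j\}$.*

*Proof.* By (A.4), $\rho$ vanishes on $E$ and $\psi(s_l)=\psi'(s_l)=0$. Since $\rho\ne0$, the set $I$ is nonempty, and hence $j\ge1$. By (F1), $\rho$ has at least $2j$ sign changes. In particular $j<m/2$.

Let $W_l$ be the total weight at slope $s_l$, and put $R(x)=M^*(x)-\sum_lW_le^{s_lx}$. For $i\in I$, the numbers $\rho_i$ and $R(x_i)$ have the same sign. So $R$ is not identically zero, and it has at least $2j$ zeros strictly between $x_{\min I}$ and $x_{\max I}$.

On the other hand, $R$ has at most $j$ negative coefficients, so its coefficients change sign at most $2j$ times. By (F1), equality holds throughout. Thus the extreme coefficients of $R$ are positive, at least $j+1$ coefficients are positive, and $R$ has no further zeros. This gives $j<r$, hence $j<K$, and also $\rho_{\min I},\rho_{\max I}>0$.

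Finally, $\rho$ has exactly $2j$ sign changes. So the $s_l$ are the only zeros of $\psi$, and each is exactly double. Since $\psi$ is positive near $+\infty$, the last assertion follows. ∎

**Lemma A.4 (One-sided inequality at infinity).** *Let $\bar v$ be an equilibrium with loss $\bar Q>0$. There are $C$ and $\vartheta\in(0,1)$ such that*
$$(Q(\theta)-\bar Q)^\vartheta\le C|\nabla Q(\theta)|$$
*whenever $v(\theta)$ is close enough to $\bar v$ and $Q(\theta)\ge\bar Q$.*

*Proof.* Here $\rho,\psi,s_l,E$ refer to $\bar v$. Choose $\beta>0$ so that the intervals $[s_l-\beta,s_l+\beta]$ are disjoint, lie in $(-1/\beta,1/\beta)$, and have $\psi''>0$ on them. Sort the neurons of $\theta$ into three kinds.

- *Cluster $l$* contains those with $|a_k-s_l|\le\beta$. Let $W_l$ be their total weight and $\mu_l$ their weighted mean slope.
- If $m\in E$, *end group $m$* contains those with $a_k\ge1/\beta$. If $1\in E$, *end group $1$* contains those with $a_k\le-1/\beta$. Let $U_i$ be the sum of the coordinates $v_{k,i}$ over end group $i$.
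- All other neurons are *stray*.

Put $\xi=(W,\mu,U)$ and
$$N(\xi)=\sum_lW_l\gamma(\mu_l)+\sum_{i\in E}U_i\mathbf e_i .$$
As $v(\theta)\to\bar v$, we have $\xi\to\bar\xi$, where all $\bar W_l$ and $\bar U_i$ are positive and $N(\bar\xi)=\sum_k\bar v_k$. Define
$$\epsilon=\sum_l\sum_{k\in\text{cluster }l}w_k(a_k-\mu_l)^2+\sum_{i\in E}\sum_{k\in\text{end group }i}|v_k-v_{k,i}\mathbf e_i|+\sum_{k\text{ stray}}|v_k| .$$
We claim that
$$|M-N|\le C\epsilon,\qquad\langle\rho,M-N\rangle\ge c\epsilon.\tag{A.5}$$

In a cluster, expand $\gamma$ about $\mu_l$. The linear terms cancel, and both bounds follow because $\psi''>0$ there.

In end group $m$, we have $\rho_m=0<\rho_{m-1}$. Hence
$$\langle\rho,v_k-v_{k,m}\mathbf e_m\rangle=w_k\psi(a_k)\ge c\,w_ke^{a_kx_{m-1}}\ge c'\,|v_k-v_{k,m}\mathbf e_m| .$$
End group $1$ is symmetric.

On the set of stray slopes, $\psi/|\gamma|$ is bounded below by a positive constant. Indeed, this set stays away from the $s_l$. It is unbounded above only if $m\notin E$, and then the ratio tends to $\rho_m>0$. The same argument applies at $-\infty$. This proves (A.5).

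Let $P=\Psi\circ N$, which is analytic near $\bar\xi$. The gradient of $\Psi$ tends to $-\rho$ on the segment from $N$ to $M$. So the mean value theorem and (A.5) give
$$Q(\theta)\le P(\xi)-c\epsilon.\tag{A.6}$$

The sum of the $v_k$ over cluster $l$ is $W_l\gamma(\mu_l)+O(\epsilon)$. Over end group $i$ it is $U_i\mathbf e_i+O(\epsilon)$. Summing the derivatives (A.4) over these groups therefore gives $W_l\partial_{W_l}P$, $\partial_{\mu_l}P$ and $U_i\partial_{U_i}P$, up to errors $O(\epsilon)$. Thus
$$|\nabla P(\xi)|\le C\big(|\nabla Q(\theta)|+\epsilon\big).$$

Now suppose $Q(\theta)\ge\bar Q$, and put $Z=P(\xi)-\bar Q$. By (A.6), $Z\ge Q(\theta)-\bar Q$ and $Z\ge c\epsilon$. By (F2), $Z^\vartheta\le C|\nabla Q|+CZ$. Since $Z\to0$ and $\vartheta<1$, the last term can be absorbed into the left side. ∎

*Proof of Theorem 3.4.* The first and second $\theta$-derivatives of $h_\theta(x_i)$ are bounded on $\mathbb R^{2K}$. So $\nabla Q$ and $\nabla^2Q$ are bounded in norm, say by $\Lambda$, within distance one of $\Omega=\{Q<B\}$. Take $\delta_0=1/\Lambda$. For $\delta<\delta_0$, the gradient step has an invertible derivative on $\Omega$, and
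$$Q(\theta_{n+1})\le Q(\theta_n)-\tfrac\delta2|\nabla Q(\theta_n)|^2 .$$
In particular, it maps $\Omega$ into itself and $\nabla Q(\theta_n)\to0$.

Suppose that $Q(\theta_n)\downarrow\bar Q>0$. The vectors $M$ stay in a compact subset of $(0,\infty)^m$. So the limit points of $v(\theta_n)$ form a compact set of equilibria with loss $\bar Q$. Cover this set by finitely many neighbourhoods from Lemma A.4, and take the largest exponent $\vartheta$.

Put $Z_n=Q(\theta_n)-\bar Q$. If some $Z_n$ is zero, the sequence is stationary from then on. Otherwise, by concavity, for large $n$,
$$Z_n^{1-\vartheta}-Z_{n+1}^{1-\vartheta}\ge(1-\vartheta)Z_n^{-\vartheta}\,\tfrac\delta2|\nabla Q(\theta_n)|^2\ge c\,|\theta_{n+1}-\theta_n| .$$
In both cases $\theta_n$ converges to a finite critical point.

By Lemma A.3, two neurons at this point share a slope $s$. Let their weights be $w$ and $w'$, and move their slopes by $t/w$ and $-t/w'$. Then $Q$ changes by
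$$-\tfrac{t^2}2\big(1/w+1/w'\big)\psi''(s)+O(t^3).$$
So the limit is a strict saddle. By (F3), this happens only for a null set of starts.

The final assertion of the theorem is Lemma A.2. ∎

### A.5 No Arbitrage

*Proof of Theorem 3.5.* Direct differentiation gives
$$V'=e^x\big(\varphi(d_2)f'-\Phi(d_2)\big),\qquad(e^{-x}\Pi)'=e^{-x}\big(\varphi(d_1)f'+\Phi(-d_1)\big).$$
So (3.1) says that $(e^{-x}\Pi)'(x_1)>0$ and $V'(x_m)<0$.

*Necessity.* Let $S>0$ have mean one and generate the prices. The corresponding one-sided derivatives are $e^{-x_1}\mathbb E[S;S\le e^{x_1}]$ and $-e^{x_m}\mathbb P(S\ge e^{x_m})$. They are nonzero because $\Pi(x_1)>0$ and $V(x_m)>0$.

*Positivity of the density.* Suppose that $q_f(x_0)\le0$. Since $f''\ge0$, (2.1) gives $(1+d_1f')(1+d_2f')\le0$ at $x_0$. In particular $f'(x_0)\ne0$.

Assume first that $f'(x_0)>0$. The smaller factor is then $1+d_2f'$, so the function
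$$H=f\,(1+d_2f')=f-(x+f^2/2)f'$$
satisfies $H(x_0)\le0$. This forces $x_0+f(x_0)^2/2>0$. By convexity, $f'$ and $x+f^2/2$ stay positive on $[x_0,x_m]$. On this interval,
$$H'=-(x+f^2/2)f''-f\,f'^2<0 .$$
Thus $H\le0$ and $d_2<0$ throughout $[x_0,x_m]$. By Mills' inequality,
$$f'\ge\frac1{|d_2|}>\frac{\Phi(d_2)}{\varphi(d_2)},$$
so $V'>0$ on $[x_0,x_m]$.

If $f'(x_0)<0$, apply the same argument to $f(-x)$, which replaces $d_2$ by $-d_1$. It gives $(e^{-x}\Pi)'<0$ on $[x_1,x_0]$.

Either conclusion contradicts (3.1). If $x_0\in[x_2,x_{m-1}]$, it also gives $V(x_m)>V(x_{m-1})$ or $e^{-x_1}\Pi(x_1)>e^{-x_2}\Pi(x_2)$. Neither is possible for arbitrage-free quotes. This proves both positivity statements.

*Sufficiency.* Under (3.1) we have $q_f>0$, so the call price is convex in the strike $\kappa=e^x$. Extend it by its tangents at both ends, and take the maximum with $(1-\kappa)^+$. The result is convex and is unchanged on the quoted range. By (3.1), it equals $1-\kappa$ near zero and vanishes for large $\kappa$. Its second derivative is therefore the law of a positive random variable with mean one and the given call prices. ∎

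### A.6 Density Recovery

*Proof of Theorem 3.6.* Write $f=\sigma^0+u$. Then $f-g$ is convex exactly when $u$ is convex. By (2.1),
$$q_f=\varphi(d_2)\,u''+\Xi(x,u,u').\tag{A.7}$$
For small $(u,u')$, the factor $\varphi(d_2)$ is bounded above and away from zero, and $\Xi$ is Lipschitz in $(u,u')$, uniformly in $x$. By Theorem 3.5, $\Xi(x,0,0)=q_{\sigma^0}(x)>0$.

*(i)* The convex function $u$ satisfies $|u(x_i)|\le\Delta+\varepsilon$ at the three strikes. It lies below the outer chord. On each of $[x_1,x_2]$ and $[x_2,x_3]$, it lies above the extension of the chord over the other interval. Hence $|u|\le C(\Delta+\varepsilon)$ on $[x_1,x_3]$.

Convexity then bounds $\sup_J|u'|$ and $\int_Ju''$ by $C(\Delta+\varepsilon)$. For small $\Delta_0$, (A.7) gives $q_f>0$ on $J$ and
$$\int_J|q_f-q_{\sigma^0}|\le C(\Delta+\varepsilon).$$
The same estimate applies to each $\sigma\in\mathcal S$, and the triangle inequality finishes the proof.

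*(ii)* Choose a short interval $J'\subset J$ containing neither $x_2$ nor any observed strike. Choose nonzero continuous functions $\chi_1,\chi_2\ge0$ with disjoint supports in $J'$, the same mass $\mu$ and the same barycentre. Let $u_j''=\chi_j$, with $u_j(x_1)=u_j(x_3)=0$. Then $u_1=u_2$ outside $J'$.

Scale the two bumps so that $u_j(x_2)=-\Delta$. The Green function of $[x_1,x_3]$ with pole $x_2$ is bounded above and away from zero on $J$. Hence $c\Delta\le\mu\le C\Delta$ and $\|u_j\|_{C^1}\le C\Delta$.

For small $\Delta_0$, the functions $\sigma_j=\sigma^0+u_j$ are positive, convex and satisfy (3.1). By Theorem 3.5 they belong to $\mathcal S$, and they have the same extension outside $[x_1,x_3]$. So they produce identical observations. By (A.7),
$$\int_J|q_{\sigma_1}-q_{\sigma_2}|\ge c\mu-C\Delta|J'|\ge c'\Delta$$
once $J'$ is short enough. Any estimator errs by at least $c'\Delta/2$ on one of the two smiles. ∎

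*Proof of Theorem 3.9.* We use the notation of Appendix A.4. By Theorem 3.4, every limit state of the iterates satisfies $\sum_kv_k=\sum_lw_l^*\gamma(a_l^*)$.

Choose $2r+1$ strikes that include $x_1$ and $x_m$. There is a nonzero vector $\pi$ supported on them such that $a\mapsto\langle\pi,\gamma(a)\rangle$ has a double zero at each $a_l^*$. By (F1), the entries of $\pi$ on these strikes alternate in sign, and the function has no other zeros. We may therefore assume that $\pi_1,\pi_m>0$ and that $\langle\pi,\gamma(a)\rangle>0$ away from the $a_l^*$.

In a limit state, the numbers $\langle\pi,v_k\rangle$ are nonnegative and sum to zero. So every nonzero $v_k$ has one of the slopes $a_l^*$. The vectors $\gamma(a^*_l)$ are independent by (F1), so the total weight at $a_l^*$ is $w_l^*$.

On a compact set $J\subset(x_1,x_m)$, we have $(1+a^2)e^{ax}\le C|\gamma(a)|$ for all $a$. Neurons with $v_k\to0$ thus vanish in $C^2(J)$. Hence $h_{\theta_n}\to h^*$ in $C^2(J)$.

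If $K=r$, no neuron can vanish, so the convergence holds in $C^2$ on every compact interval. Formula (2.1) gives the convergence of the densities. ∎
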